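\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}[section]

\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\renewcommand\P{\mathbb P}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sm}{sim}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\conv}{conv}

\title{Exact Diversity Audits using Few Representative Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
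\maketitle

\begin{abstract}
A diversity audit reports how many items of a collection belong to a protected group. For unlabeled collections, Keswani and Celis proposed to estimate this number from similarities to a small labeled control set. Their guarantee requires the collection and the control set to have the same distribution within each group, which fails for topic-specific collections. We ask how many labels are needed to audit \emph{every} collection from a domain at once. We assume that, under cosine similarity, each item is closer on average to its own group by a margin $\gamma$.

We show that $\Theta(\gamma^{-1}\log(1/\eps))$ labels are necessary and sufficient to identify the group up to an $\eps$ fraction of its size, and $\Theta(\gamma^{-1}\log(1/\gamma))$ to make every audit exact. These bounds do not depend on the size of the domain, the dimension, or the rarity of the group. Standard methods use order $\gamma^{-2}$ labels. Random members of the group already carry enough information to attain the optimum. Under the bipartite planted clique conjecture, however, a polynomial-time algorithm with a random control set needs $\gamma^{-2+o(1)}$ labels for exact audits. If the auditor may choose some of the items to be labeled, the optimum is attained in polynomial time.
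\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

An auditor who studies an image search engine faces many collections, one for each query. The items rarely come with protected attributes, and annotating a sample from each collection is expensive. Keswani and Celis \cite{kc} suggested labeling one small \emph{control set} for the whole domain. Their algorithm, \textit{DivScore}, estimates the disparity of a collection from its average similarity to the two groups in the control set. The appeal of the method is that the labels are paid for once.

Its analysis does not reach the collections for which this reuse matters most. It assumes that each group has the same distribution in the collection as in the control set. The women returned by a particular query, however, are not a random sample of the women in the domain. Keswani and Celis observe this for their attribute-specific CelebA collections, and support their method there by experiment. Their bound is also costly for weak similarity metrics. When the metric separates the groups by $\gamma$, it asks for order $\gamma^{-3}\eps^{-2}\log|S|$ labels to audit one collection $S$ with additive error $\eps$. For skin tone they measure $\gamma=0.08$. Finally, a small additive error says little about a very small minority.

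This leads to the question studied here. How many labels does it take to audit all collections from a domain, with no assumption on how they were formed or on how rare the group is?

\subsection{Our contributions}

We answer the question for cosine similarity, and more generally for bounded positive semidefinite similarities. Our assumption, \emph{coherence}, is that the margin $\gamma$ holds item by item (Section~\ref{sec:coherence}). The upper bounds tolerate a limited amount of violation.

Our algorithms output a proxy for the group. If the proxy differs from the group in at most an $\eps$ fraction of the group's size, then the count for every collection has at most that error. For $\eps=\gamma/4$, one further step that uses no labels makes the proxy exact. Table~\ref{tab:results} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{llccl}
\toprule
Control set & Time & Error $\eps$ & Exact & Theorems\\
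\midrule
Random & unrestricted & $\Theta(\gamma^{-1}\log\frac1\eps)$ & $\Theta(\gamma^{-1}\log\frac1\gamma)$ & \ref{thm:stat}, \ref{thm:lower}\\[2pt]
Random & polynomial & $(\gamma\eps)^{-1+o(1)}$ & $\gamma^{-2+o(1)}$ & \ref{thm:seed}, \ref{thm:hard}\\[2pt]
Adaptive & polynomial & $\Theta(\gamma^{-1}\log\frac1\eps)$ & $\Theta(\gamma^{-1}\log\frac1\gamma)$ & \ref{thm:adaptive}, \ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{\small Optimal number of labels for $\gamma/4\le\eps\le1/2$. The standard bound is $O(\gamma^{-2})$ in every cell. The lower bound in the second row assumes the bipartite planted clique conjecture and takes $\eps$ polynomially related to $\gamma$. All other bounds are unconditional.}
\label{tab:results}
\end{table}

With $m$ labels, the best possible error therefore decays as $e^{-\Theta(\gamma m)}$ until it reaches order $\gamma$, and then it drops to zero. An efficient auditor with a random control set is limited to an error of about $1/(\gamma m)$. Choosing which items to label does not improve the optimal rate, but it makes that rate attainable efficiently.

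The efficient algorithms rest on one convex program. It converts an estimate of the group's mean with error $r$ into a proxy with error $O(r^2/\gamma)$ (Lemma~\ref{lem:match}). It is therefore useful once $r$ is of order $\sqrt\gamma$, whereas thresholding the average similarity needs $r$ of order $\gamma$. The first row of the table rests on a geometric definition of what it means for examples to \emph{represent} a group (Definition~\ref{def:rep}).

\subsection{Related work}

The item-wise margin condition is due to Balcan and Blum \cite{bb}. They show that $O(\gamma^{-2}\log(1/\delta))$ examples from each class suffice to classify all but a $\delta$ fraction of the domain. Versions of the condition appear as \emph{average attraction} in clustering \cite{bbv} and as $(\alpha,\beta)$-clusters in social networks \cite{mishra}. Balcan et al.\ \cite{communities} note that $O(\gamma^{-2}\log N)$ members determine such a community among $N$ items. They also use the clean-up step of our Lemma~\ref{lem:exact}. These works allow similarities that are not positive semidefinite. In our setting a folklore argument does slightly better: $O(\gamma^{-2})$ examples estimate the group's mean to within $\gamma$, and so classify every item. This is the bound we improve on.

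Ashtiani, Kushagra and Ben-David \cite{ashtiani} show that a few queries can make an NP-hard clustering problem tractable. Their margin is a ratio of distances to cluster centers, which is a different condition from ours. Castelli and Cover \cite{cc} show that labels have exponential value when unlabeled data identify the components of a mixture. Frei et al.\ \cite{frei} analyze self-training in mixture models. We assume no generative model. Learning from members of one class is surveyed in \cite{bekker}, and an active variant is studied in \cite{mansouri}.

Several of our tools are borrowed. The quadratic term in our convex program is kernel mean matching \cite{kmm}, which has been used to estimate class proportions \cite{iyer}. Using labels only to correct a current prediction is the difference estimator of survey sampling, also used in prediction-powered inference \cite{ppi}. Iterating such a correction is the idea behind variance-reduced optimization \cite{svrg}. Selecting the smallest set consistent with positive examples goes back at least to \cite{liu}. We also use the Gaussian perturbation proof of margin bounds \cite{lst,mcallester} and Maurey's sampling argument \cite{pisier}. Deriving lower bounds on sample size from planted clique follows Berthet and Rigollet \cite{br}.

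\section{Notations}

Let $X$ be a domain of $N$ items. Each item has a feature vector $\phi(x)$ in a Euclidean space, with $\norm{\phi(x)}\le1$, and $\sm(x,x'):=\ip{\phi(x)}{\phi(x')}$. Cosine similarity is the case of unit vectors. For a nonempty set or multiset $A$, let $\mu_A$ be the mean of its feature vectors and let $\sm(x,A):=\ip{\phi(x)}{\mu_A}$. The auditor knows $X$ and all similarities.

The protected group is an unknown nonempty set $C\subsetneq X$. We write $s:=|C|$ and $\mu:=\mu_C$; both are unknown. Let $y_x=1$ for $x\in C$ and $y_x=-1$ otherwise. A \emph{collection} is any nonempty $S\subseteq X$. As in \cite{kc}, its disparity is $d(S):=(|S\cap C|-|S\setminus C|)/|S|$.

A proxy $A\subseteq X$ has error
\[\err(A):=|A\,\triangle\,C|/s.\]
For all collections simultaneously, $|S\cap A|$ is within $s\cdot\err(A)$ of $|S\cap C|$. In particular, $A=C$ gives every $d(S)$ exactly. Conversely, an audit that is exact on all collections determines $C$ through the collections of size one.

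\paragraph{Control set.} A label can be obtained in three ways, each at unit cost. An \emph{example} is an independent uniform draw from $C$. A \emph{non-example} is an independent uniform draw from $X\setminus C$. A \emph{query} reveals $y_x$ for an item chosen by the auditor. A \emph{random control set} consists of examples and non-examples, like the balanced control sets of \cite{kc}. An \emph{adaptive control set} may also contain queries.

\begin{problem}
How many labels are needed to output, with probability at least $0.9$, a proxy $A$ with $\err(A)\le\eps$? How many are needed in polynomial time?
\end{problem}

Throughout, $0<\gamma\le1/100$ and $\gamma/4\le\eps\le1/2$ are given to the auditor. Polynomial time means polynomial in the size of the input and $1/\gamma$. We write $t_+:=\max(t,0)$. For a binomial variable $Z$ we use the Chernoff bounds $\P[Z\ge2u]\le e^{-u/3}$ when $\E Z\le u$, and $\P[Z\le u/2]\le e^{-u/8}$ when $\E Z\ge u$.

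\section{Model and Algorithm}

\subsection{Similarity metrics}\label{sec:coherence}

Fix a known \emph{baseline} $b:X\to\R$, and for nonempty $A$ define the score
\[f_A(x):=\sm(x,A)-b(x).\]

\begin{definition}[Coherence]
The set $C$ is $\gamma$-coherent if $y_xf_C(x)\ge\gamma$ for all $x\in X$. More generally, it is $(\gamma,\eta)$-coherent if
\[\sum_{x\in X}\big(\gamma-y_xf_C(x)\big)_+\le\eta\gamma|C|.\]
\end{definition}

The \emph{standard baseline} is $b(x)=\sm(x,X)$, which needs no labels. With it,
\[f_C(x)=(1-s/N)\big(\sm(x,C)-\sm(x,X\setminus C)\big).\]
For $s\le N/2$, coherence thus says that each item is closer on average to its own group than to the other, by a margin that is $\gamma$ up to a factor of two.

This is stronger than Definition~3.1 of \cite{kc}, which also averages over $x$. However, the proof of their Lemma~3.2 uses the two average similarities as equalities for each fixed $x$, and those equalities imply coherence. We assume nothing about the collections. Our upper bounds hold for every baseline. Our lower bounds hold for the standard baseline and unit vectors.

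A good enough proxy can be made exact at no cost in labels.

\begin{lemma}\label{lem:exact}
If $C$ is $\gamma$-coherent and $\err(A)<\gamma/2$, then $\{x:f_A(x)>0\}=C$.
\end{lemma}

\subsection{Algorithm}

The natural rule takes the mean $v$ of the examples and keeps the items with $\ip{\phi(x)}v>b(x)$. To see why it needs many labels, consider four equally common feature vectors $(\pm\sqrt\gamma,\pm\sqrt{1-\gamma})$. The first sign is the protected attribute, and the second is a nuisance such as lighting. The group is $\gamma$-coherent for the standard baseline. With $m$ examples, the second coordinate of $v$ is typically of order $m^{-1/2}$. So for $m\ll\gamma^{-2}$ the rule typically splits the domain by lighting, and reapplying the rule to its own output returns the same split.

That output is visibly wrong, because its mean is far from $v$. We therefore add a penalty for this discrepancy. Given $v$ and a guess $\sigma>0$ for $s$, define on $[0,1]^X$
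\begin{equation}\label{eq:F}
F(w):=\frac1{2\sigma}\Big\lVert\sum_xw_x\phi(x)-\sigma v\Big\rVert^2-\sum_xw_x\big(\ip{\phi(x)}v-b(x)\big).
\end{equation}
Let $\mathit{Match}(v,\sigma):=\{x:w_x\ge1/2\}$, where $w$ minimizes $F$. This is a convex quadratic program, solvable in polynomial time \cite{ktk}. In our algorithms $v$ is a linear combination of feature vectors, so only the similarities are needed.

Algorithm~\ref{alg:seed} tries a geometric grid of sizes, and uses fresh examples to choose among the results.

\begin{algorithm}[h]
\caption{\textit{SeedAudit}$(\eps)$}\label{alg:seed}
\begin{algorithmic}[1]
\State $\delta\gets\eps/10$, \ $r\gets\sqrt{\gamma\delta/48}$, \ $n\gets\lceil100/r^2\rceil$
\State Draw two independent multisets $T,T'$ of $n$ examples each
\For{$\sigma\in\{(1+r)^j:j=0,1,2,\dots\}\cap[1,2N]$}
\State $A_\sigma\gets\mathit{Match}(\mu_T,\sigma)$
\State Keep $A_\sigma$ if $\sigma/2\le|A_\sigma|\le2\sigma$ and at most $2\delta n$ elements of $T'$ lie outside $A_\sigma$
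\EndFor
\State \textbf{return} a smallest kept set (or $\emptyset$ if there is none)
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

\begin{lemma}\label{lem:match}
Let $C$ be $(\gamma,\eta)$-coherent. If $\norm{v-\mu}\le r$ and $|\sigma/s-1|\le r$, where $r\le1/2$, then
\[\err\big(\mathit{Match}(v,\sigma)\big)\le24r^2/\gamma+2\eta.\]
\end{lemma}

The reason is that each misplaced item raises the objective by $\gamma$. The error in $v$ can offset this only if the misplaced items shift $\sum_xw_x\phi(x)$ in the direction of that error. The quadratic term charges for such a shift, and leaves a net gain of only $O(sr^2)$. The number of items outside the group plays no role.

\begin{theorem}[Efficient audit from examples]\label{thm:seed}
If $C$ is $(\gamma,\eps/40)$-coherent, then \textit{SeedAudit}$(\eps)$ returns $A$ with $\err(A)\le\eps$ with probability at least $0.98$. It uses $O(1/(\gamma\eps))$ examples and runs in polynomial time.
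\end{theorem}

For constant $\eps$, this already reduces the number of labels from order $\gamma^{-2}$ to order $\gamma^{-1}$. The proofs for this section are in Appendix~\ref{app:basic}.

\section{Limits of Random Control Sets}

\subsection{The optimal size}

With unrestricted computation, the factor $1/\eps$ in Theorem~\ref{thm:seed} can be replaced by $\log(1/\eps)$. One would like to return the smallest coherent set that fits the examples. The difficulty in analyzing this rule is that a competing set may include a few items from outside $C$. In a large domain, these can pull its mean in almost any direction. We exclude such competitors by asking that every part of a candidate resemble the examples.

\begin{definition}[Representation]\label{def:rep}
Let $T$ be a multiset of $m$ items, and put $\rho_J:=700\sqrt{J2^{-J}/m}$. Then $T$ \emph{represents} a nonempty set $A$ if, for every integer $J\ge1$ and every $B\subseteq A$ with $|B|\le2^{1-J}|A|$,
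\[\operatorname{dist}\Big(\frac1{|A|}\sum_{x\in B}\phi(x),\ \frac{|B|}{|A|}\conv\phi(T)\Big)\le\rho_J.\]
\end{definition}

In words, the mean of each subgroup is close to a mixture of the examples, with more tolerance for smaller subgroups.

\begin{lemma}\label{lem:rep}
For every $m\ge1$, a multiset of $m$ examples represents $C$ with probability at least $0.99$.
\end{lemma}

\begin{theorem}[Optimal audit from examples]\label{thm:stat}
There is an absolute constant $K$ such that the following holds. Let $C$ be $(\gamma,\eta)$-coherent with $\eta=\eps/10^4$. Draw independent multisets $T,T'$ of $m\ge K\gamma^{-1}\ln(128/\eps)$ examples each. Let $A$ be a smallest nonempty set such that
\begin{enumerate}
\item $A$ is $(\gamma,\eta)$-coherent,
\item $T$ represents $A$, and
\item $f_A(x)\ge\gamma/2$ for all but at most $\eps m/128$ elements $x$ of $T'$.
\end{enumerate}
With probability at least $0.9$, such a set exists and $\err(A)\le\eps$.
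\end{theorem}

This rate is optimal, even for adaptive control sets.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that an algorithm uses at most $m$ examples, non-examples and queries in total, and achieves $\err(A)\le\eps$ with probability at least $0.9$ on every $\gamma$-coherent instance. Then $m=\Omega(\gamma^{-1}\log(1/\eps))$.
\end{theorem}

The proofs are in Appendices~\ref{app:stat} and~\ref{app:lower}.

\subsection{A computational barrier}

The rule in Theorem~\ref{thm:stat} searches over all subsets of $X$. We show that no efficient rule can match it, under the following conjecture of Brennan and Bresler \cite[Conjecture~2.3]{bpc}.

\begin{assumption}[Bipartite planted clique]\label{asm:bpc}
Let $n$ and $q$ be polynomially related, let $k=o(\sqrt n)$, and let $\ell=o(\sqrt q)$. Consider a uniformly random matrix in $\{\pm1\}^{n\times q}$, and a matrix obtained from one by overwriting a uniformly random $k\times\ell$ submatrix with $+1$. No randomized polynomial-time test distinguishes the two distributions with error probabilities tending to zero.
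\end{assumption}

\begin{theorem}[Hardness for random control sets]\label{thm:hard}
Suppose Assumption~\ref{asm:bpc} holds. Fix $c\in(0,1]$ and $\zeta\in(0,1)$, and let $\eps=\gamma^c/4$. No polynomial-time algorithm with a random control set of size at most $(\gamma\eps)^{-(1-\zeta)}$ achieves $\err(A)\le\eps$ with probability at least $0.9$ for all $\gamma$ and all $\gamma$-coherent instances.
\end{theorem}

Thus \textit{SeedAudit} is essentially optimal among efficient algorithms with random control sets. Taking $c=1$ shows that efficient exact audits need $\gamma^{-2+o(1)}$ random labels.

In the hard instances, a few non-members are hidden among the members of a rare group. Examples reveal them only by their absence. Non-examples almost never include them, because the majority is so large. Finding them amounts to finding a planted clique. The proof is in Appendix~\ref{app:hard}.

\section{Adaptive Control Sets}

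The hard instances suggest a remedy, which is to ask for the labels of items that the current proxy accepts. This differs from the adaptive construction in \cite{kc}, which selects from a pool that is already labeled.

Given a proxy $A$, examples outside $A$ reveal its false negatives, and queries inside $A$ reveal its false positives. With $\bar\lambda:=|A|/s$ we have
\begin{equation}\label{eq:correct}
\mu=\frac1s\sum_{x\in C\setminus A}\phi(x)+\bar\lambda\Big(\mu_A-\frac1{|A|}\sum_{x\in A\setminus C}\phi(x)\Big),
\qquad
\bar\lambda=\frac{1-|C\setminus A|/s}{1-|A\setminus C|/|A|}.
\end{equation}
The mean $\mu_A$ is known exactly, so only the mistakes have to be estimated. With $n$ labels of each kind, the expected squared error is $O(\err(A)/n)$. By Lemma~\ref{lem:match}, $n=O(1/\gamma)$ labels should then halve the error of the proxy. Algorithm~\ref{alg:adaptive} repeats this step.

\begin{algorithm}[h]
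\caption{\textit{AdaptiveAudit}$(\eps)$}\label{alg:adaptive}
\begin{algorithmic}[1]
\State $A\gets\textit{SeedAudit}(1/400)$, \ $n\gets\lceil6000/\gamma\rceil$
\For{$t=1,\dots,\lceil\log_2(1/\eps)\rceil$}
\State \textbf{if} $A=\emptyset$ \textbf{then return} $A$
\State Draw examples $x_1,\dots,x_n$
\State Draw $x'_1,\dots,x'_n$ independently and uniformly from $A$, and query them
\State $(a,\alpha)\gets\frac1n\sum_i(\phi(x_i),1)\,\one[x_i\notin A]$
\State $(a',\alpha')\gets\frac1n\sum_i(\phi(x'_i),1)\,\one[x'_i\notin C]$
\State \textbf{if} $\alpha=1$ or $\alpha'=1$ \textbf{then return} $A$
\State $\lambda\gets(1-\alpha)/(1-\alpha')$, \ $v\gets a+\lambda(\mu_A-a')$, \ $\sigma\gets|A|/\lambda$
\State $A\gets\mathit{Match}(v,\sigma)$
\EndFor
\State \textbf{return} $A$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimal efficient audit]\label{thm:adaptive}
If $C$ is $(\gamma,\eps/10^4)$-coherent, then \textit{AdaptiveAudit}$(\eps)$ returns $A$ with $\err(A)\le\eps$ with probability at least $0.9$. It uses $O(\gamma^{-1}\log(1/\eps))$ labels and runs in polynomial time.
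\end{theorem}

The proof is in Appendix~\ref{app:adaptive}. Taking $\eps=\gamma/4$ in Theorems~\ref{thm:stat}, \ref{thm:lower} and~\ref{thm:adaptive}, and applying Lemma~\ref{lem:exact}, gives the following.

\begin{corollary}[Exact audits]\label{cor:exact}
For $\gamma$-coherent groups, $\Theta(\gamma^{-1}\log(1/\gamma))$ labels are necessary and sufficient to compute $d(S)$ exactly for all collections $S$ simultaneously, with probability at least $0.9$. The bound is attained by examples alone, and in polynomial time by examples and queries.
\end{corollary}

\section{Applications, Limitations \& Future Work}

\paragraph{Changing and adversarial collections.} Once the proxy is computed, an audit is a count. The guarantee covers collections that are edited, or assembled after the control set has been published. By the proof of Lemma~\ref{lem:exact}, the final score also classifies any new item that has margin $\gamma$ with respect to $f_C$.

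\paragraph{Non-binary and intersectional attributes.} The algorithms treat one group at a time, so groups may overlap and need not cover the domain. For $k$ coherent groups, we can repeat the exact audit $O(\log k)$ times per group and take the most frequent output.

\paragraph{Strength of the assumptions.} Coherence should be checked on labeled data before it is relied on. The violations we tolerate are measured in units of $\gamma$, so a badly placed item counts for more than a borderline one. The examples must be uniform draws from the group, and hand-picked ones may not be. We have not optimized constants or run experiments.

\paragraph{Inference about individuals.} An audit that is exact on all collections determines each person's attribute. An auditor using these methods should protect the proxy and release only aggregate figures.

\paragraph{Open questions.} \textit{AdaptiveAudit} uses $O(\log(1/\eps))$ rounds, and we do not know whether a constant number suffices in polynomial time. We also do not know the full trade-off between examples and queries, or whether Theorem~\ref{thm:hard} follows from the ordinary planted clique conjecture.

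\section{Conclusion}

When cosine similarity separates a group item by item with margin $\gamma$, one control set of size $\Theta(\gamma^{-1}\log(1/\gamma))$ audits every collection exactly, however rare the group is. A random control set of this size contains the necessary information. Under the bipartite planted clique conjecture, an efficient auditor can reach this size only by choosing some of the items to be labeled.

\appendix
\section{Proofs}

\subsection{Proofs of Lemmas~\ref{lem:exact} and~\ref{lem:match} and Theorem~\ref{thm:seed}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
The set $A$ is nonempty because $\err(A)<1$. For any nonempty $A$,
\begin{equation}\label{eq:diff}
\mu_A-\mu=\frac1s\sum_{x\in A\setminus C}\phi(x)-\frac1s\sum_{x\in C\setminus A}\phi(x)+\frac{s-|A|}s\,\mu_A.
\end{equation}
Hence $|f_A(x)-f_C(x)|\le\norm{\mu_A-\mu}\le2\err(A)<\gamma$ for every $x$, and the two scores have the same sign.
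\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Let $w$ minimize $F$, let $z$ be the indicator vector of $C$, and put
\[D:=\sum_x(w_x-z_x)\phi(x),\qquad e:=2(v-\mu)+(1-s/\sigma)\mu.\]
Write $\ip{\phi(x)}v-b(x)=f_C(x)+\ip{\phi(x)}{v-\mu}$ in \eqref{eq:F}. Since $\sum_xz_x\phi(x)=s\mu$,
\begin{align*}
0\ge F(w)-F(z)&=\frac{\norm D^2}{2\sigma}+\Big\langle D,\frac s\sigma\mu-v\Big\rangle-\ip D{v-\mu}+\sum_x(z_x-w_x)f_C(x)\\
&=\frac{\norm D^2}{2\sigma}-\ip De+\sum_x|z_x-w_x|\,y_xf_C(x).
\end{align*}
The first two terms together are at least $-\sigma\norm e^2/2$. As $|z_x-w_x|\le1$, coherence shows that the sum is at least $\gamma\norm{z-w}_1-\eta\gamma s$. Every item misplaced by the rounding has $|z_x-w_x|\ge1/2$. The output $A$ therefore satisfies
\[|A\,\triangle\,C|\le2\norm{z-w}_1\le\sigma\norm e^2/\gamma+2\eta s.\]
Finally, $\sigma\le3s/2$ and $|1-s/\sigma|\le r/(1-r)\le2r$, so $\norm e\le4r$.
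\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seed}]
The parameters satisfy $\delta\le1/20$, $r\ge\gamma/44$ and $\delta n\ge4800/\gamma$. The algorithm draws $2n=O(1/(\gamma\eps))$ examples and solves $O(r^{-1}\log N)$ quadratic programs.

Since $\E\norm{\mu_T-\mu}^2\le1/n$, we have $\norm{\mu_T-\mu}\le r$ with probability at least $0.99$. Fix such a $T$. This fixes all the sets $A_\sigma$.

Some grid point $\sigma^*$ lies in $[s,(1+r)s]$. Lemma~\ref{lem:match} gives $\err(A_{\sigma^*})\le\delta/2+\eps/20=\delta$. This set meets the size condition, and it is kept except with probability $e^{-\delta n/3}$. When it is kept, the output $A$ has $|A|\le(1+\delta)s$. If in addition $|C\setminus A|\le4\delta s$, then
\[|A\,\triangle\,C|=|A|-s+2|C\setminus A|\le9\delta s\le\eps s.\]

Call $\sigma$ \emph{bad} if $A_\sigma$ meets the size condition, $|A_\sigma|\le(1+\delta)s$, and $|C\setminus A_\sigma|>4\delta s$. It remains to bound the probability that $A_\sigma$ is kept for some bad $\sigma$. A bad $\sigma$ is at most $4s$, so it lies in $(2^{-i}s,2^{1-i}s]$ for some integer $i\ge-1$. Each such interval contains at most $2/r$ grid points.

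For $i\le5$, a bad set is kept with probability at most $e^{-\delta n/2}$, by the Chernoff bound. For $i\ge6$, we have $|A_\sigma|\le2^{2-i}s$, and a kept set contains at least half of $T'$. This has probability at most $2^n2^{(2-i)n/2}$, and these bounds sum over $i\ge6$ to at most $2^{1-n}\le2e^{-\delta n/2}$. The total failure probability is at most
\[0.01+e^{-\delta n/3}+(18/r)\,e^{-\delta n/2}<0.02.\qedhere\]
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:rep} and Theorem~\ref{thm:stat}}\label{app:stat}

Both proofs use the following margin bound. Its proof follows the method of \cite{lst,mcallester}.

\begin{lemma}\label{lem:margin}
Fix $h:X\to\R$, numbers $r,t>0$, and $p\in(0,1]$. Draw $m$ examples. Call a vector $u$ \emph{misleading} if $h(x)+\ip{\phi(x)}u$ is at least $t$ on all but at most $pm/16$ of the examples, and is at most $-t$ on at least a $p$ fraction of $C$. The probability that some $u$ with $\norm u\le r$ is misleading is at most
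\[4\exp\big(2(r/t)^2\ln(16/p)-pm/16\big).\]
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the random set of vectors $v$ for which $h(x)+\ip{\phi(x)}v\le0$ holds on at least a $p/2$ fraction of $C$, but on at most $pm/4$ of the examples. For each fixed $v$, the Chernoff bound gives $\P[v\in\mathcal E]\le e^{-pm/16}$.

Let $g\sim\mathcal N(0,\tau^2I)$ with $\tau^2=t^2/(2\ln(16/p))$. For every $x$, each of the events $\ip{\phi(x)}g\ge t$ and $\ip{\phi(x)}g\le-t$ has probability at most $p/16$.

Fix the examples, and suppose that $u$ is misleading with $\norm u\le r$. We apply Markov's inequality twice. With probability at least $2/3$, adding $g$ to $u$ makes the value nonpositive on at most $3pm/16$ of the examples where it was at least $t$. With probability at least $7/8$, the value stays nonpositive on at least half of the members of $C$ where it was at most $-t$. Hence $\P_g[u+g\in\mathcal E]\ge1/2$.

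The likelihood ratio of $u+g$ with respect to $g$ has second moment $e^{\norm u^2/\tau^2}$. By Cauchy--Schwarz, $\P_g[g\in\mathcal E]\ge\frac14e^{-r^2/\tau^2}$. On the other hand, the expectation of $\P_g[g\in\mathcal E]$ over the examples is at most $e^{-pm/16}$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Let $T$ be the multiset of examples. For a unit vector $e$, put
\[M_e:=\max_{x\in T}\ip{\phi(x)}e,\qquad Z_e(x):=\big(\ip{\phi(x)}e-M_e\big)_+.\]
Let $t_j:=16\sqrt{j2^j/m}$. We claim that, with probability at least $0.99$,
\begin{equation}\label{eq:tail}
|\{x\in C:Z_e(x)>3t_j\}|\le2^{-j}s\qquad\text{for all unit $e$ and all $j\ge1$.}
\end{equation}
This is trivial when $t_j\ge1$, since $Z_e\le2$. Suppose that it fails for some $e$ and some $j$ with $t_j<1$. Round $M_e$ up to a multiple $\theta$ of $t_j$; there are at most $4/t_j$ possible values of $\theta$. Then $u=-e$ is misleading for $h\equiv\theta+t_j$, $t=t_j$ and $p=2^{-j}$.

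We have $2\ln(16\cdot2^j)\le7j$ and $2^{-j}m/16=16j/t_j^2$. By Lemma~\ref{lem:margin} with $r=1$, the probability of failure at $j$ is at most $(16/t_j)e^{-9j/t_j^2}\le16e^{-8j}$. These bounds sum to less than $0.01$, which proves the claim.

Assume \eqref{eq:tail}, and let $B\subseteq C$ have $|B|\le2^{1-J}s$. Pointwise,
\[Z_e\le3t_J+\sum_{j\ge J}3t_{j+1}\one[Z_e>3t_j].\]
Using $J+i\le J(1+i)$, we obtain
\[\frac1s\sum_{x\in B}Z_e(x)\le6\sum_{j\ge J}2^{-j}t_j\le96\sqrt{\frac{J2^{-J}}m}\sum_{i\ge0}\sqrt{(1+i)2^{-i}}\le\rho_J,\]
as the last series is less than $7$. If the distance in Definition~\ref{def:rep} is positive, it equals the maximum of $\frac1s\sum_{x\in B}(\ip{\phi(x)}e-M_e)$ over unit vectors $e$. It is therefore at most $\rho_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Put $L:=\ln(128/\eps)$ and $\Lambda:=\gamma m\ge KL$. For any $(\gamma,\eta)$-coherent set $A$, at most $2\eta|A|$ items of $X$ have signed score below $\gamma/2$. By Markov's inequality, $C$ violates condition 3 with probability at most $256\eta/\eps<0.03$. By Lemma~\ref{lem:rep}, it violates condition 2 with probability at most $0.01$. Otherwise $C$ is a candidate, so the output exists and has size at most $s$.

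Fix a $T$ that represents $C$. It suffices to show that, with probability at least $0.99$ over $T'$, no set $A$ satisfying conditions 1--3 has $|A|\le s$ and $\err(A)>\eps$. Consider such a set.

\emph{The scale of the error.} Let $\delta:=|C\setminus A|/s$. Since $|A|\le s$, we have $|A\setminus C|\le|C\setminus A|$, and so $\delta>\eps/2$. Also,
\[|A\setminus C|/|A|=1-|A\cap C|/|A|\le\delta.\]
Choose $J\ge1$ so that $p:=2^{-J}$ satisfies $p<\delta\le2p$. Then $p>\eps/4\ge\gamma/16$, $\ln(32/p)\le L$, and $J\le2L$.

\emph{Locating the mean of $A$.} Let $H:=\conv\phi(T)$. We apply representation to the three vectors on the right of \eqref{eq:diff}.
\begin{itemize}
\item As $T$ represents $A$ and $|A|\le s$, the vector $\frac1s\sum_{A\setminus C}\phi$ is within $\rho_J$ of $\frac{|A\setminus C|}sH$.
\item As $T$ represents $C$, the vector $\frac1s\sum_{C\setminus A}\phi$ is within $\rho_J$ of $\delta H$.
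\item Taking $B=A$, the vector $\frac{s-|A|}s\mu_A$ is within $\delta\rho_1\le\rho_J$ of $\frac{s-|A|}sH$.
\end{itemize}
Since $|A\setminus C|+s-|A|=\delta s$, the difference $\mu_A-\mu$ is within $3\rho_J$ of $\delta H-\delta H\subseteq4p\conv(\pm\phi(T))$.

\emph{A small net.} Let $\ell:=\lceil p/\gamma\rceil\le17p/\gamma$. Let $\mathcal U_J$ be the set of all averages of $\ell$ vectors from $\pm4p\,\phi(T)$, with repetition allowed. Given a point of $4p\conv(\pm\phi(T))$, sample $\ell$ vectors according to its convex coefficients. Their average has expected squared distance at most $16p^2/\ell$ from the point. So the point is within $4\sqrt{p\gamma}$ of $\mathcal U_J$. The net does not depend on $A$ or $T'$, and
\[\ln|\mathcal U_J|\le\ln\binom{2m+\ell}{\ell}\le\ell\ln\frac{9\Lambda}p\le\frac{17p}\gamma\big(\ln(9\Lambda)+L\big).\]
We conclude that $\mu_A-\mu=u_0+u$, with $u_0\in\mathcal U_J$ and
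\[\norm u^2\le18\rho_J^2+32p\gamma=p\gamma\big(18\cdot700^2J/\Lambda+32\big)\le33p\gamma,\]
provided that $K$ is large enough.

\emph{The union bound.} Let $h(x):=f_C(x)+\ip{\phi(x)}{u_0}$, so that $f_A(x)=h(x)+\ip{\phi(x)}u$. By condition 3, $f_A\ge\gamma/2$ on all but at most $\eps m/128\le pm/32$ elements of $T'$. By condition 1, $f_A\le-\gamma/2$ on at least $(\delta-2\eta)s\ge ps/2$ items of $C\setminus A$. Thus $u$ is misleading for $T'$, with margin $\gamma/2$ and fraction $p/2$.

By Lemma~\ref{lem:margin} and a union bound over $\mathcal U_J$, the probability that such $u_0$ and $u$ exist for a given $J$ is at most
\[4\exp\Big(\frac p\gamma\Big[17\ln(9\Lambda)+17L+264L-\frac\Lambda{32}\Big]\Big).\]
For large $K$ the bracket is at most $-\Lambda/64$. As $p/\gamma\ge1/16$, summing over $J\le2L$ gives at most $8Le^{-KL/1024}$. This is below $0.01$ for large $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

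\begin{proof}
Let $s:=\lfloor1/(4\gamma)\rfloor\ge0.24/\gamma$ and $a:=3\gamma$. Let $X=Z\cup W$ with $|Z|=|W|=M$, where $M\ge1/\gamma$ will be taken large. Using orthonormal vectors $e_0$ and $(e_x)_{x\in Z}$, set
\[\phi(x)=ae_0+\sqrt{1-a^2}\,e_x\quad(x\in Z),\qquad\phi(x)=e_0\quad(x\in W).\]
Let $C\subset Z$ have size $s$. With the standard baseline, $f_C=(a-1)/2$ on $W$, and on $Z$
\[f_C(x)=\frac{1-a^2}s\one[x\in C]-\theta,\qquad\theta:=\frac{a(1-a)}2+\frac{1-a^2}{2M}\in[\gamma,2\gamma].\]
Since $(1-a^2)/s\ge3\gamma$, every such $C$ is $\gamma$-coherent. Choose $C$ uniformly at random.

Draw in advance the $m$ examples that the algorithm might request. Let $V$ be the set of their values, and let $U:=|C\setminus V|$. Given these examples, $C\setminus V$ is a uniformly random subset of $Z\setminus V$ of size $U$.

Consider a simulated run in which non-examples are uniform on $X\setminus V$ and queries are answered by membership in $V$. Given the examples, this run is independent of $C\setminus V$. It can be coupled to agree with the real run until it draws or queries an item of $C\setminus V$. If its output has more than $2s$ items, the error exceeds $1$. If its output avoids $C\setminus V$, the error is at least $U/s$. Each fixed item lies in $C\setminus V$ with conditional probability at most $s/(M-s)$. So the real output has error at least $U/s$, except with probability $(m+2s)s/(M-s)$. Choose $M$ to make this less than $0.05$.

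If $\eps>10^{-5}$ and $m<s/2$, then $U>s/2\ge\eps s$ always.

Now let $\eps\le10^{-5}$ and $m\le(s/4)\ln(1/\eps)$. Since $\eps s\ge0.06$,
\[\E U=s(1-1/s)^m\ge s\sqrt\eps\ge0.06/\sqrt\eps>16.\]
The events that two given members are unseen are negatively correlated, so $\operatorname{Var}U\le\E U$. By Chebyshev's inequality, $U>\E U/2>\eps s$ with probability at least $3/4$.

In both cases the algorithm fails with probability at least $0.7$ for some $C$. Hence $m=\Omega(s\log(1/\eps))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\begin{proof}
Suppose that such an algorithm exists. Let $\xi:=\zeta/8$, and for large $n$ set
\[q=\lceil n^\xi\rceil,\quad k=\lceil n^{1/2-\xi}\rceil,\quad\ell=\lceil q^{1/3}\rceil,\quad\gamma=n^{-(1/2+2\xi)/c},\quad M=\lfloor\gamma^{c-1}\rfloor.\]
Assumption~\ref{asm:bpc} applies to $n,q,k,\ell$. We have $\eps=n^{-1/2-2\xi}/4$ and $1/(\gamma\eps)\le8Mn^{1+4\xi}$. One run of the algorithm therefore uses at most $8Mn^{1-\zeta/2}$ labels.

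\emph{A random instance.} Take $M$ independent blocks. Block $i$ has $2n$ items, each carrying a uniformly random row $r_x\in\{\pm1\}^q$. In each block, choose a uniformly random set $P_i$ of $k$ items and a uniformly random set $I_i$ of $\ell$ columns, and overwrite the entries in $P_i\times I_i$ with $+1$. Let $C_i$ be the remaining items of the block, and let $C:=\bigcup_iC_i$. With orthonormal $e_1,\dots,e_M$, an item of block $i$ gets the unit vector
\[\phi(x)=\tfrac1{\sqrt2}\,e_i\otimes(r_x/\sqrt q,\ 1).\]
Let $\bar r_i$ be the mean of all rows in block $i$, and let $\kappa:=k\ell/(4nq)$. Add a set $W$ of $(nM)^4$ non-members, all with feature vector
\[u=\frac1{\sqrt2M}\sum_ie_i\otimes(\bar r_i/\sqrt q,\ 1-\kappa)+\omega e_*.\]
Here $e_*$ is a new orthogonal direction, and $\omega$ makes $\norm u=1$. The similarities are rational, and can be computed in time polynomial in $n$ from the rows alone.

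\emph{The instance is coherent.} Write $\bar r_{C_i}$ and $\bar r_{P_i}$ for the mean rows of $C_i$ and $P_i$. Then $\bar r_{C_i}-\bar r_i=\frac k{2n}(\bar r_{C_i}-\bar r_{P_i})$. For $x$ in block $i$, this gives
\begin{equation}\label{eq:hardscore}
\ip{\phi(x)}{\mu-u}=\frac k{4nqM}\Big[\frac\ell2+\ip{r_x}{\bar r_{C_i}-\bar r_{P_i}}\Big].
\end{equation}
Both $k/q^2$ and $\ell$ grow as positive powers of $n$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the following hold for all $i$:
\begin{itemize}
\item every coordinate of $\bar r_{C_i}$, and every coordinate of $\bar r_{P_i}$ outside $I_i$, is at most $1/q$ in absolute value;
\item every $x\in C_i$ has $\sum_{j\in I_i}r_{xj}\le\ell/8$.
\end{itemize}
The bracket in \eqref{eq:hardscore} is then within $2$ of $\ell/2-\sum_{j\in I_i}r_{xj}$. For large $n$, it is at least $\ell/4$ on $C_i$ and at most $-\ell/4$ on $P_i$. So every item in a block satisfies
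\[y_x\ip{\phi(x)}{\mu-u}\ge\frac{k\ell}{16nqM}\ge\frac{\ell\gamma^c}{32M}\ge2\gamma.\]
On the same event $\norm\mu\le0.8$, so items of $W$ have $\ip u{\mu-u}\le-0.2\le-2\gamma$. Finally, $\norm{\mu_X-u}\le4(nM)^{-3}\le\gamma$. Hence $C$ is $\gamma$-coherent for the standard baseline.

\emph{Embedding the input.} We are given an $n\times q$ matrix to test. Pick a uniformly random block $i^*$. Fill it with the $n$ input rows and $n$ fresh uniform rows, in uniformly random order. Generate the other blocks as above, so that their sets $C_i$ are known. Run the algorithm $\lceil\ln n\rceil$ times on this instance, supplying control sets as follows.

For a non-example, return a uniform item of $W$. For an example, draw a uniform block $i$ and a uniform index in $\{1,\dots,2n-k\}$. If $i\ne i^*$, return the item of $C_i$ with that index. If $i=i^*$, assign the next unused fresh row to the index when it first appears, and return the row assigned to it. Abort if the fresh rows run out.

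Suppose that the input is planted. Then the instance has exactly the distribution described above. In block $i^*$, the unplanted input rows and the fresh rows are i.i.d. So, given the instance and $C$, the positions of the fresh rows form a uniformly random ordered $n$-tuple of distinct items of $C_{i^*}$. The simulated examples can therefore be coupled to agree with true examples unless we abort.

The expected number of draws from block $i^*$ is $o(n)$, so we abort with probability $o(1)$. Among $o(nM)$ true non-examples, all lie in $W$ with probability $1-o(1)$. The simulation is thus within total variation distance $o(1)$ of an ideal experiment, in which the control sets are genuine and $i^*$ is independent of the instance, the group and the outputs.

\emph{The test.} For each output $A$, let $Q$ be the set of input rows that are not in $A$. Declare ``planted'' if, for some run, $|Q|\le2k$ and at least $\ell$ columns have sum at least $k/2$ over $Q$.

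In the ideal experiment, with probability $1-o(1)$ some run has $|A\,\triangle\,C|\le2nM\eps$. Consider the first such run. Averaged over $i^*$, its number of mistakes in block $i^*$ is at most $2n\eps=o(k)$. By Markov's inequality, this number is at most $k/4$ with probability $1-o(1)$. The same then holds in the simulation, where it gives $|Q\,\triangle\,P_{i^*}|\le k/4$. Every planted column has sum at least $3k/4$ over such a $Q$, and the test accepts.

Now suppose that the input is uniform. For a fixed $Q$ of size at most $2k$, each column has sum at least $k/2$ with probability at most $e^{-k/16}$, independently. The probability that any set $Q$ passes is at most $(n+1)^{2k}q^\ell e^{-k\ell/16}=o(1)$. The test runs in polynomial time, which contradicts Assumption~\ref{asm:bpc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

\begin{proof}
Let $\eta:=\eps/10^4$ and $R:=\lceil\log_2(1/\eps)\rceil$. The first line of the algorithm and each of the $R$ rounds use $O(1/\gamma)$ labels and polynomial time.

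\emph{One round.} Suppose that the current proxy has $\delta:=\err(A)\le1/10$. Let $\bar a,\bar\alpha,\bar a',\bar\alpha'$ be the expectations of $a,\alpha,a',\alpha'$ given $A$. Then \eqref{eq:correct} reads
\[\mu=\bar a+\bar\lambda(\mu_A-\bar a'),\qquad1-\bar\alpha=\bar\lambda(1-\bar\alpha').\]
We have $\bar\lambda\in[0.9,1.1]$ and $\bar\alpha+\bar\alpha'\le\delta/0.9$. Also $\norm{\mu_A-\bar a'}\le1$, because $\mu_A-\bar a'=\frac1{|A|}\sum_{A\cap C}\phi$. Define
\[\Delta^2:=\norm{(a,\alpha)-(\bar a,\bar\alpha)}^2+\norm{(a',\alpha')-(\bar a',\bar\alpha')}^2,\qquad Y:=864\Delta^2/\gamma+2\eta.\]
Each of the two estimates averages $n$ i.i.d.\ vectors of squared norm at most $2$. These are nonzero with probability $\bar\alpha$ and $\bar\alpha'$, respectively. So $\E[\Delta^2\mid A]\le2(\bar\alpha+\bar\alpha')/n\le3\delta/n$, and
\begin{equation}\label{eq:halve}
\E[Y\mid A]\le\delta/2+2\eta.
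\end{equation}

Suppose that $Y\le1/10$. Then $\Delta\le1/20$, so $\alpha,\alpha'\le0.17$ and the round is completed. Moreover,
\[|\lambda-\bar\lambda|=\frac{|\bar\lambda(\alpha'-\bar\alpha')-(\alpha-\bar\alpha)|}{1-\alpha'}\le3\Delta,\]
which gives $\lambda\in[0.75,1.25]$. It follows that $|\sigma/s-1|=|\bar\lambda/\lambda-1|\le4\Delta$, and
\[\norm{v-\mu}=\norm{(a-\bar a)-\lambda(a'-\bar a')+(\lambda-\bar\lambda)(\mu_A-\bar a')}\le6\Delta.\]
By Lemma~\ref{lem:match} with $r=6\Delta$, the new proxy has error at most $Y$.

\emph{All rounds.} Let $G_0$ be the event that the initial proxy has error at most $1/400$. Theorem~\ref{thm:seed} applies, because $1/400\ge\gamma/4$ and $\eta\le1/16000$. So $\P[G_0]\ge0.98$.

On $G_{t-1}$, let $Y_t$ be the value of $Y$ in round $t$, and put $G_t:=G_{t-1}\cap\{Y_t\le1/10\}$. On $G_t$, the proxy after round $t$ has error at most $Y_t$. Let $\nu_t:=\E[Y_t\one_{G_{t-1}}]$ and $\nu_0:=1/400$. By \eqref{eq:halve}, $\nu_t\le\nu_{t-1}/2+2\eta$, and hence
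\[\nu_t\le2^{-t}/400+4\eta.\]
By Markov's inequality, the probability that the output has error above $\eps$ is at most
\[0.02+10\sum_{t=1}^R\nu_t+\frac{\nu_R}\eps\le0.02+\frac1{40}+40\eta R+\frac1{400}+\frac{4\eta}\eps.\]
Since $\eps R\le1$, this is less than $0.1$.
\end{proof}

\end{document}
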